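# On the Almost Sure Regret Envelopes of Adaptive Linear-Quadratic Regulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faradonbeh, Tewari and Michailidis related the regret of a linear policy to its deviations from the optimal feedback. They deduced an almost sure regret bound $O(\sqrt n\log n)$ for a randomized regulator, and conjectured that the regret of every adaptive policy eventually exceeds a multiple of $\sqrt n$. We sharpen their regret specification, extend it to all policies, and use it to determine how low and how high the regret must go along one trajectory.

The conjecture is false. For a system with $p$ states, $r$ inputs and a regular noise density, the regret can be made smaller than $\sqrt n/g(n)$ infinitely often, on a non-null set of systems, if and only if $\int^\infty dt/(t\,g(t)^{pr}\log g(t))$ diverges. Moreover, such low values force high values of order $\sqrt n\,g(n)\log g(n)$. We find the exact constant in this trade-off for Gaussian noise. The bounds are attained by a Certainty Equivalence policy that needs no initial stabilizer. One tuning of it has regret $O(\sqrt{n\log\log n})$ at all times and $o(\sqrt n)$ along a subsequence, on every stabilizable system.

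## 1. Introduction

Consider the Linear-Quadratic (LQ) system
$$x_{t+1}=A_0x_t+B_0u_t+w_{t+1},\qquad c_t=x_t'Qx_t+u_t'Ru_t, \tag{1}$$
with state $x_t\in\mathbb R^p$, input $u_t\in\mathbb R^r$, noise $w_t$, and a fixed initial state. The cost matrices $Q,R$ are positive definite and known, while $\theta_0=[A_0,B_0]$ is unknown. The regret $\mathcal R_n$ of a policy is its excess cost, over $n$ steps, relative to the optimal regulator driven by the same noise.

For a single horizon, the order of the regret is well understood. Square-root bounds hold with high probability up to logarithmic factors [3,4,5], and Wang and Janson [9,10] reached $O_P(\sqrt n)$. Square-root lower bounds hold for the expected regret, in the worst case over a neighborhood of systems [5,6,7,8]. The sharp minimax constant is known in a scalar model without a state [12].

Less is known about the whole sequence $\{\mathcal R_n\}$ along one trajectory. The closest work is that of Faradonbeh, Tewari and Michailidis [1]. Their Theorem 1 relates the regret of a linear policy to its squared deviations from the optimal feedback. From it they argue a lower bound of order $\log n$. They also derive, in their Theorem 3, the almost sure bound $O(\sqrt n\log n)$ for randomized Certainty Equivalence (CE), assuming that the closed loop stays stable. Lu and Mo [11] replaced that assumption by knowledge of a stabilizer, at the price of further logarithmic factors. For the lower bound, Conjecture 1 of [1] asserts that every adaptive policy satisfies
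$$\liminf_{n\to\infty}n^{-1/2}\mathcal R_n>0. \tag{2}$$
Lower bounds in expectation do not decide (2). We know of no earlier almost sure lower bound of polynomial order for arbitrary policies.

We improve both sides of this theory. Theorem 1 gives a regret specification with leading constant one, for linear and nonlinear policies. Theorems 2 and 3 give lower and upper bounds, which combine into our main result, Theorem 4. Its consequences for Gaussian noise include the following.

* **Lower envelope.** For every adaptive policy, every $\eta>0$, and almost every $\theta_0$,
$$\mathcal R_n\ge \frac{\sqrt n}{(\log n)^{1/(pr)}(\log\log n)^{\eta}}\quad\text{for all large }n.$$
For $\eta=0$, there is a policy that violates this at every stabilizable $\theta_0$. In particular, (2) fails.
* **Trade-off between the envelopes.** For slowly growing $g$, every adaptive policy, and almost every $\theta_0$,
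$$\liminf_{n\to\infty}\frac{g(n)\mathcal R_n}{\sqrt n}\;\cdot\;\limsup_{n\to\infty}\frac{\mathcal R_n}{\sqrt n\,g(n)\log g(n)}\;\ge\;\kappa(\theta_0)$$
whenever both factors are finite. The constant $\kappa(\theta_0)$ is explicit and is attained.

Several ingredients come from earlier work. The parameter directions that a fixed feedback cannot reveal were studied in [19,1] and used for lower bounds in [5]. Input perturbation is analyzed in [2,4,9], and concentrating exploration at the start of a horizon in [13,12]. Bounds valid at almost every parameter follow the formulation of Rissanen [15]. Our integral test is an analogue of the Dvoretzky–Erdős test [14]. Searching a dense list of controllers for a stabilizer is an idea of Mårtensson [16].

Section 2 formulates the problem. Section 3 treats arbitrary policies, and Section 4 presents the regulator and its optimality. Proofs are in the appendices.

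**Remark 1 (Stochastic statements).** Relations between random quantities hold almost surely, and constants implicit in $O(\cdot)$ may be random. "Almost every $\theta_0$" refers to Lebesgue measure.

We write $X'$ for the transpose, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\succeq$ for the semidefinite order. The letter $c$ denotes a positive constant that may change between occurrences. Throughout, $d=pr$.

## 2. Problem Formulation

The first two assumptions are those of [1], and are always in force.

**Assumption 1 (Moments).** The vectors $w_t$ are independent, with mean zero and covariance $C\succ0$, and $\sup_t\mathbb E\|w_t\|^\alpha<\infty$ for some $\alpha>4$.

**Assumption 2 (Stabilizability).** For some $\Lambda\in\mathbb R^{r\times p}$, the spectral radius of $A_0+B_0\Lambda$ is less than one. Such a $\Lambda$ is called a stabilizer.

The third is needed only for the lower bounds.

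**Assumption 3 (Noise density).** The $w_t$ have a common positive density $f$, and for some $F\succ0$,
$$f(w+v)f(w-v)\ge f(w)^2e^{-v'Fv}\qquad\text{for all }w,v\in\mathbb R^p.$$

This holds whenever $\nabla^2\log f\succeq-F$. It covers Student noise, and Gaussian noise with $F=C^{-1}$.

For a stabilizable $\theta=[A,B]$, let $K(\theta)$ be the unique positive definite solution of the Riccati equation [20]
$$K=Q+A'KA-A'KB(R+B'KB)^{-1}B'KA. \tag{3}$$
Define the following functions of $\theta$:
$$M=R+B'KB,\qquad L=-M^{-1}B'KA,\qquad D=A+BL,$$
$$\Gamma=\sum_{j\ge0}D^jCD'^j,\qquad \Omega=KD\Gamma D'K.$$
The matrix $D$ is stable, and $L$ is the optimal feedback. The stabilizable parameters form an open set. All these functions are smooth on it by the implicit function theorem, because the linearization of (3) in $K$ is the invertible map $X\mapsto X-D'XD$. An omitted argument means the true parameter.

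A policy is a sequence of measurable maps $u_t=\pi_t(\omega,x_0,\dots,x_t)$, where the random seed $\omega$ is independent of the noise. It is *adaptive* if these maps and the law of $\omega$ do not depend on $\theta_0$. The optimal trajectory is $x^\star_{t+1}=Dx^\star_t+w_{t+1}$ with $x_0^\star=x_0$, and the regret is
$$\mathcal R_n=\sum_{t=0}^{n-1}\big[c_t-x_t^{\star\prime}(Q+L'RL)x_t^\star\big].$$

We measure departures from the square-root rate with the following functions.

**Definition 1 (Gauge).** A gauge is a nondecreasing unbounded function $g:[1,\infty)\to[e,\infty)$ such that $g(t)/(\log t)^\beta$ is eventually nonincreasing for some $\beta$. Put $U=g\log g$, $V(t)=\sqrt{\log\log t}$, and
$$\mathcal I(g)=\int_1^\infty\frac{dt}{t\,g(t)^{d}\log g(t)},\qquad
\underline{\mathcal R}_g=\liminf_{n\to\infty}\frac{g(n)\mathcal R_n}{\sqrt n},\qquad
\overline{\mathcal R}_g=\limsup_{n\to\infty}\frac{\mathcal R_n}{\sqrt n\,U(n)}.$$

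Formulas for particular gauges are meant for large $t$. Every gauge is $O(\log^\beta t)$, and $g(s)/g(t)\to1$ whenever $t\to\infty$ and $\log s/\log t\to1$. Hence, if $\log(s_{j+1}/s_j)\asymp\log g(s_j)$, integration over each $[s_j,s_{j+1}]$ gives
$$\mathcal I(g)<\infty\iff\sum_jg(s_j)^{-d}<\infty. \tag{4}$$
Finally, define
$$\kappa(\theta)=2pr^2\lambda_{\max}\big(C\,\Omega(\theta)\big),\qquad \kappa_F(\theta)=2pr^2\lambda_{\max}\big(F^{-1}\Omega(\theta)\big).$$
These two constants coincide for Gaussian noise.

## 3. General Adaptive Policies

### 3.1 Regulation

Let $\delta_t=x_t-x^\star_t$ and $v_t=u_t-Lx_t^\star$. Define
$$T_n=\sum_{t<n}(u_t-Lx_t)'M(u_t-Lx_t),\qquad H_n=\sum_{t<n}\big(\delta_t'Q\delta_t+v_t'Rv_t\big).$$
The first measures the distance from the optimal feedback, and the second the distance from the optimal trajectory. Both are nondecreasing.

**Theorem 1 (Regret specification).** *For every policy, the following hold.*

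*(i) There is a constant $c=c(\theta_0,Q,R)$ with $H_n\le T_n\le cH_n$, and*
$$\mathcal R_n=H_n+O\Big(1+H_n^{1/2}\big[\log(2+H_n)+\|x_n^\star\|\big]\Big).$$

*(ii) Suppose that $\varphi_{n+1}/\varphi_n\to1$, and that $\varphi_n\ge n^\beta$ eventually for some $\beta>2/\alpha$. Then $\mathcal R_n/\varphi_n$ and $T_n/\varphi_n$ have the same lower limit and the same upper limit.*

Since $\alpha>4$, we may replace $\mathcal R_n$ by $T_n$ in $\underline{\mathcal R}_g$ and $\overline{\mathcal R}_g$. In particular, both are nonnegative.

**Remark 2 (Comparison with [1]).** Theorem 1 of [1] states, for linear policies, that $\mathcal R_n\asymp\chi_n+\varrho_n$. Here $\chi_n=\sum_{t<n}\|u_t-Lx_t\|^2$ and $\varrho_n=x_n^{\star\prime}Kx_n^\star-x_n'Kx_n$. The decomposition in its proof involves the weighted sum $T_n$, and our argument builds on that decomposition. The weight cannot be dropped. For instance, take $p=r=1$, $A_0=0$, $B_0=R=1$, $Q=2$, Gaussian noise, and $u_t=2x_t$. Then $\chi_n+\varrho_n\sim-\frac23x_n^2$, whereas $\mathcal R_n\sim H_n\sim2x_n^2$.

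### 3.2 Identification

We next relate $T_n$ to the information in the data. With $\dagger$ denoting the pseudoinverse, let
$$X_n=\sum_{t<n}x_tx_t',\qquad \Lambda_n=\Big(\sum_{t<n}u_tx_t'\Big)X_n^{\dagger},\qquad J_n=\sum_{t<n}(u_t-\Lambda_nx_t)(u_t-\Lambda_nx_t)'.$$
Thus $\Lambda_n$ is the feedback that best fits the past inputs. All three matrices are observed. The normal equations give
$$T_n=\operatorname{tr}(MJ_n)+\operatorname{tr}\big(M(L-\Lambda_n)X_n(L-\Lambda_n)'\big). \tag{5}$$

For $h\in\mathbb R^{p\times r}$, shifting the parameter by $h[-\Lambda_n,I_r]$ changes the predicted value of $x_{t+1}$ by $h(u_t-\Lambda_nx_t)$. So $J_n$ governs how well such shifts can be detected. Their effect on the optimal feedback is given by a known formula (see [5]).

**Lemma 1 (Sensitivity).** *At a stabilizable $\theta$, the derivative of $L(\cdot)$ in the direction $h[-L(\theta),I_r]$ is*
$$G_\theta h=-M(\theta)^{-1}h'K(\theta)D(\theta).$$
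*If $A$ is nonsingular, then $D(\theta)$ is nonsingular and $G_\theta$ is a bijection.*

By (5), a small regret requires both that $J_n$ be small and that $\Lambda_n$ be close to $L$. The next theorem limits how often this can happen, and shows what it costs.

**Theorem 2 (Lower bounds).** *Let Assumption 3 hold, and fix an adaptive policy and a gauge $g$. For almost every $\theta_0$, the following hold almost surely.*

*(i) If $\mathcal I(g)<\infty$, then $\underline{\mathcal R}_g=\infty$.*

*(ii) If $\underline{\mathcal R}_g$ and $\overline{\mathcal R}_g$ are finite, then $\underline{\mathcal R}_g\,\overline{\mathcal R}_g\ge\kappa_F(\theta_0)>0$.*

An exceptional set of parameters is unavoidable, because a constant feedback has zero regret wherever it happens to be optimal.

**Corollary 1.** *Under Assumption 3, for every adaptive policy and almost every $\theta_0$, we have $\mathcal R_n/H_n\to1$ and*
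$$n^{-1/2}(\log n)^{1/d}(\log\log n)^\eta\,\mathcal R_n\to\infty\qquad\text{for every }\eta>0.$$

## 4. Randomized Adaptive Policies

The following heuristic motivates the design. Suppose that a policy spends about $\sqrt N/g$ on exploration and then freezes its estimate until time $N$. Its regret is typically of order $\sqrt Ng$. With probability about $g^{-d}$, however, the $d$-dimensional feedback error is $g$ times smaller than usual, and the regret is of order $\sqrt N/g$.

One such trial occupies an interval of length about $\log g$ in logarithmic time, which accounts for the form of $\mathcal I(g)$. About $g^d$ trials are needed for one success. The worst of them has regret of order $\sqrt Ng\log g$.

### 4.1 Probed Certainty Equivalence

Fix $a>0$ and a gauge $g$ with $\mathcal I(g)=\infty$ and $V=O(U)$. The Probed Certainty Equivalence (PCE) policy runs in deterministic episodes $[s,N)$, each with an exploration budget $m$. Put
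$$\ell_1=\lceil N^{2/5}\rceil,\qquad \ell_2=\lceil N^{4/5}\rceil,\qquad \nu=1/100.$$

**Schedule.** Start from a power of two $s_0$, and write $g_j=g(s_j)$. Let $s_{j+1}$ and $N_j$ be the least powers of two satisfying
$$s_{j+1}\ge s_jg_j^{10},\qquad N_j\ge s_jg_j^2U(s_j)V(s_j). \tag{6}$$
Take $s_0$ so large that $2s_j\le N_j\le s_jg_j^5$ for all $j$, and $2\ell_1+\ell_2\le N/4$ for all $N>s_0$. Before time $s_0$, apply $u_t=0$.

Examine $j=0,1,\dots$ in order. Put $j$ in the set $\mathcal J$ if the number of previously selected indices is at most $g_j^d-1$. There are two kinds of episodes.

* For $j\in\mathcal J$, the interval $[s_j,N_j)$ is a *trial*, with $m=a\sqrt{N_j}/(rg_j)$.
* The rest of $[s_0,\infty)$ is divided into *ordinary* dyadic episodes $[N/2,N)$, with $m=\sqrt N\,V(N)$.

**Probing.** Let $\xi_t$ be independent and uniform on $\{-1,1\}^r$, and independent of the noise. The routine $\mathrm{Probe}(\Lambda,S,\ell)$ applies $u_t=\Lambda x_t+S\xi_t$ for $\ell$ steps. It returns the least-squares estimate of $\theta_0$ from these transitions alone. If that estimate is not unique or not stabilizable, it returns $0$.

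**Fallback.** Fix a list in which every rational $r\times p$ matrix occurs infinitely often. The policy holds a fallback gain $L^\circ$, initially the first entry. Let $\tau$ be the time at which the current fallback was adopted, initially $s_0$.

> **Algorithm 1: PCE in the episode $[s,N)$ with budget $m$**
>
> 1. Apply $u_t=L^\circ x_t$ for $\ell_1$ steps. The *test* is passed if $\|x_{s+\ell_1}\|\le N^\nu$.
> 2. Set $\widetilde\theta=\mathrm{Probe}(L^\circ,I_r,\ell_1)$.
> 3. Set $\widehat\theta=\mathrm{Probe}\big(L(\widetilde\theta),\,(m/\ell_2)^{1/2}M(\widetilde\theta)^{-1/2},\,\ell_2\big)$.
> 4. Apply $u_t=L(\widehat\theta)x_t$ until time $N$.
> 5. If the test failed and $N\ge\|x_\tau\|$, replace $L^\circ$ by the next entry of the list.
>
> *Safeguard:* if a prescribed input has $\|u_t-L^\circ x_t\|>N$, apply $L^\circ x_t$ instead.

The policy uses only $Q,R,g,a$. Let $\widehat\theta_n$ be the latest output of Step 3 available at time $n$.

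**Theorem 3 (PCE rates).** *Let $\mathcal I(g)=\infty$ and $V=O(U)$. For every stabilizable $\theta_0$, PCE satisfies*
$$\underline{\mathcal R}_g<\infty,\qquad\overline{\mathcal R}_g<\infty,\qquad\|\widehat\theta_n-\theta_0\|^2=O\big(n^{-1/2}U(n)\big).$$
*If $V=o(U)$, then $\underline{\mathcal R}_g\le a$ and $\overline{\mathcal R}_g\le\kappa(\theta_0)/a$.*

For example, $g=V/\log V$ has $U\sim V$, and so
$$\mathcal R_n=O\big(\sqrt{n\log\log n}\big),\qquad\liminf_{n\to\infty}\frac{\sqrt{\log\log n}}{\log\log\log n}\cdot\frac{\mathcal R_n}{\sqrt n}<\infty. \tag{7}$$
Compared with Theorem 3 of [1], the factor $\log n$ becomes $\sqrt{\log\log n}$ in both the regret and the squared estimation error. No stabilizer is supplied, and closed-loop stability is proved rather than assumed. The second statement in (7) disproves (2) under Assumptions 1 and 2 alone.

### 4.2 Optimality

The preceding bounds match.

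**Theorem 4 (Regret envelopes).** *Let Assumption 3 hold, and let $g$ be a gauge.*

*(i) If $\mathcal I(g)<\infty$, every adaptive policy has $\underline{\mathcal R}_g=\infty$ at almost every $\theta_0$. If $\mathcal I(g)=\infty$, some adaptive policy has $\underline{\mathcal R}_g=0$ at every stabilizable $\theta_0$.*

*(ii) Suppose that the noise is Gaussian, $\mathcal I(g)=\infty$, $V=o(U)$, and $a>0$. For every adaptive policy and almost every $\theta_0$,*
$$\underline{\mathcal R}_g\le a\quad\Longrightarrow\quad\overline{\mathcal R}_g\ge\kappa(\theta_0)/a.$$
*PCE has $\underline{\mathcal R}_g=a$ and $\overline{\mathcal R}_g=\kappa(\theta_0)/a$ at almost every $\theta_0$.*

Part (ii) applies, for example, to $g=(\log n)^\beta$ for all $0<\beta\le1/d$. At the boundary $U\asymp V$, Theorem 2(ii) shows that (7) is optimal in order. Under Assumption 3, a policy satisfying the first statement of (7) can make the lower limit in the second vanish only on a null set of parameters.

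## 5. Concluding Remarks

We have determined the lowest almost sure envelope of the regret of adaptive LQ regulators, and the price of approaching it. The lower envelope depends on the dimension $pr$ of the feedback, although the time dependence of the minimax regret does not.

The trade-off constant is proved exact for Gaussian noise with $V=o(U)$. For other densities satisfying Assumption 3, and for $U\asymp V$, we obtain the exact order only. All guarantees are asymptotic, and the search for a stabilizer may have a large transient cost. It would be interesting to find the corresponding envelopes under side information or partial observation.

## Appendix A. Proofs of Main Results

The auxiliary lemmas are proved in Appendix B.

### A.1 Proof of Theorem 1

Completing the square in (3) gives, for all $x,u$,
$$x'Qx+u'Ru+(A_0x+B_0u)'K(A_0x+B_0u)=x'Kx+(u-Lx)'M(u-Lx). \tag{8}$$
We have $\delta_0=0$, $\delta_{t+1}=A_0\delta_t+B_0v_t$, and $v_t-L\delta_t=u_t-Lx_t$. Summing (8) at $(\delta_t,v_t)$, and using the recursion for $\delta_t$, yields
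$$T_n=H_n+\delta_n'K\delta_n,\qquad\sum_{t\le n}\|\delta_t\|^2\le cH_n. \tag{9}$$
Hence $H_n\le T_n\le cH_n$.

The bilinear version of (8), at $(x_t^\star,Lx_t^\star)$ and $(\delta_t,v_t)$, reads
$$x_t^{\star\prime}Q\delta_t+(Lx_t^\star)'Rv_t=x_t^{\star\prime}K\delta_t-(x^\star_{t+1}-w_{t+1})'K\delta_{t+1}.$$
Expanding $c_t$ about the optimal trajectory and summing, we obtain
$$\mathcal R_n=H_n+2\sum_{t=1}^nw_t'K\delta_t-2x_n^{\star\prime}K\delta_n.$$

The vector $\delta_t$ is determined by the seed and $w_1,\dots,w_{t-1}$. We use [17, Lemma 2]: for martingale differences $w_t$ with bounded conditional variances and predictable $y_t$,
$$\sum_{t\le n}y_t'w_t=O\big(1+\psi_n^{1/2}\log(2+\psi_n)\big),\qquad\psi_n=\sum_{t\le n}\|y_t\|^2.$$
Together with (9), this proves (i).

Stability of $D$ gives $\sup_n\mathbb E\|x_n^\star\|^\alpha<\infty$. By Markov's inequality and Borel–Cantelli,
$$\|x_n^\star\|^2=o(n^\beta)\qquad\text{for }\beta>2/\alpha. \tag{10}$$
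So (i) implies $|\mathcal R_n-H_n|\le\eta H_n+o(\varphi_n)$ for every $\eta>0$. It remains to compare $H_n$ and $T_n$.

Fix $j\ge1$. For $n\ge j$, some $t\in[n-j,n-1]$ has $\delta_t'Q\delta_t\le H_n/j$. By (9),
$$T_{n-j}\le T_t\le(1+c/j)H_n\le(1+c/j)T_n.$$
Divide by $\varphi_n$, let $n\to\infty$, and then let $j\to\infty$. This proves (ii). ∎

### A.2 Proof of Theorem 2 and Corollary 1

Draw the true parameter $\theta$ with independent standard normal entries, independently of the noise and the seed. By Fubini's theorem, it suffices to prove the assertions almost surely under the joint law. The set $\mathcal O$ of stabilizable parameters with nonsingular $A$ is open and has full measure. By Lemma 1, $\kappa_F>0$ on $\mathcal O$.

The *history* at time $n$ is $(\omega,x_0,\dots,x_n)$. Let $\Pi_n$ be the conditional law of $\theta$ given this history. For a fixed history, (5) expresses $T_n$ as a function of $\theta$.

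The ergodic theorem gives $n^{-1}\sum_{t<n}x_t^\star x_t^{\star\prime}\to\Gamma(\theta)$. By (9) and Cauchy–Schwarz,
$$X_n/n\to\Gamma(\theta)\succeq C\quad\text{along any sequence of times on which }T_n=o(n). \tag{11}$$

**Localization.** Fix $\theta_1\in\mathcal O$, and write $M_1,\Gamma_1,\Omega_1,G_1$ for the quantities at $\theta_1$. On $\mathbb R^{r\times p}$ use the norm
$$|X|^2=\operatorname{tr}(M_1X\Gamma_1X').$$
Choose $\mu>0$ such that $|G_1h|\ge2\mu\|h\|$ for all $h$, and let $0<\eta\le\mu$. By Lemma 1 and continuity of the derivative of $L$, every sufficiently small $\epsilon\in(0,1)$ has the following property. If $\|\theta-\theta_1\|\le2\epsilon$, $|\Lambda-L(\theta)|\le\epsilon$, and $\|h\|\le2\epsilon$, then
$$\big|L(\theta+h[-\Lambda,I_r])-L(\theta)-G_1h\big|\le\eta\|h\|, \tag{12}$$
and all parameters involved are stabilizable.

Let $\Theta$ and $\Theta^+$ be the open balls about $\theta_1$ of radii $\epsilon$ and $2\epsilon$. Constants below may depend on these choices, but not on time or the history.

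**Lemma 2 (Shifting posterior mass).** *Fix a history at time $n$ and $0<\rho\le\epsilon$. Let $\mathcal S\subset\{\theta\in\Theta^+:|L(\theta)-\Lambda_n|\le\rho\}$ be Borel. Let $\mathcal B=-\mathcal B$ be a compact subset of $\{h\in\mathbb R^{p\times r}:\|h\|\le\epsilon\}$ of positive volume. If a Borel set $\widetilde{\mathcal S}$ contains $\theta+h[-\Lambda_n,I_r]$ for all $\theta\in\mathcal S$ and $h\in\mathcal B$, then*
$$\Pi_n(\mathcal S)\le\frac{c\rho^d}{\operatorname{vol}\mathcal B}\exp\Big(\tfrac12\max_{h\in\mathcal B}\operatorname{tr}(FhJ_nh')\Big)\,\Pi_n(\widetilde{\mathcal S}).$$

**Proof of (i).** Take $\eta=\mu$. Countably many balls $\Theta$ cover $\mathcal O$, so we may work with one of them.

Put $n_k=2^k$. Group the indices into blocks $[k_j,k_{j+1})$ by
$$k_0=0,\qquad s_j=2^{k_j},\qquad g_j=g(s_j),\qquad k_{j+1}=k_j+\lceil\log_2g_j\rceil.$$
This notation is local to the present argument. By (4), $\sum_jg_j^{-d}<\infty$. For $k$ in block $j$, we have $s_j\le n_k\le s_jg_j$. Fix a positive integer $a$, put $b_k=a\sqrt{n_k}/g_j$, and define
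$$\mathcal E_k=\big\{\theta\in\Theta,\ \ T_{n_k}\le b_k,\ \ X_{n_k}\succeq n_kC/2,\ \ X_{s_j}\succeq s_jC/2\big\}.$$

Suppose that $\theta\in\Theta$ and $\underline{\mathcal R}_g<\infty$. By Theorem 1 and monotonicity of $T_n$ and $g$, for some $a$ we have $T_{n_k}\le b_k$ infinitely often. Along these indices, $T_{s_j}\le T_{n_k}\le a\sqrt{s_j}$. So (11) shows that $\mathcal E_k$ occurs infinitely often. It therefore suffices to prove $\sum_k\mathbb P(\mathcal E_k)<\infty$ for each $a$.

Let $k$ be large. Given the history at $n_k$, let $\mathcal S_k$ be the set of $\theta$ for which $\mathcal E_k$ holds. Put $Y_j=1+\operatorname{tr}J_{s_j}$. If $\theta\in\mathcal S_k$, then (5) at times $n_k$ and $s_j$ gives, for a constant $c_1$,
$$\operatorname{tr}J_{n_k}\le c_1b_k,\qquad Y_j\le c_1b_k,$$
$$|L(\theta)-\Lambda_{n_k}|\le c_1g_j^{-1}b_k^{-1/2},\qquad|L(\theta)-\Lambda_{s_j}|\le c_1b_k^{-1/2}.$$
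Here we used $b_k/n_k=a^2g_j^{-2}b_k^{-1}$ and $b_k/s_j\le a^2b_k^{-1}$.

If $Y_j\le c_1b_k$, set
$$\widetilde{\mathcal S}_k=\{\vartheta\in\Theta^+:|L(\vartheta)-\Lambda_{s_j}|\le c_2b_k^{-1/2}\}.$$
Otherwise let $\widetilde{\mathcal S}_k$ be empty. By (12), for a large enough constant $c_2$, this set contains all shifts of $\mathcal S_k$ by $h[-\Lambda_{n_k},I_r]$ with $\|h\|\le b_k^{-1/2}$. Lemma 2 at time $n_k$, with this ball as $\mathcal B$, gives
$$\Pi_{n_k}(\mathcal S_k)\le cg_j^{-d}\,\Pi_{n_k}(\widetilde{\mathcal S}_k).$$
The set $\widetilde{\mathcal S}_k$ depends only on the history at $s_j$. Taking expectations therefore yields
$$\mathbb P(\mathcal E_k)\le cg_j^{-d}\,\mathbb E\,\Pi_{s_j}(\widetilde{\mathcal S}_k).$$

Now apply Lemma 2 to $\widetilde{\mathcal S}_k$ at time $s_j$. Use the ball of radius $\epsilon Y_j^{-1/2}$ as $\mathcal B$, and the whole parameter space as the target set. We get
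$$\Pi_{s_j}(\widetilde{\mathcal S}_k)\le c\,(Y_j/b_k)^{d/2}\,\mathbf 1\{Y_j\le c_1b_k\}.$$
Within block $j$, the numbers $b_k$ grow by the factor $\sqrt2$. The sum of the right side over the block is thus bounded by a constant, whatever the value of $Y_j$. Hence
$$\sum_k\mathbb P(\mathcal E_k)\le c+c\sum_jg_j^{-d}<\infty,$$
which proves (i).

**Proof of (ii).** If (ii) fails, there are positive rationals $a,b$ with $\underline{\mathcal R}_g<a$, $\overline{\mathcal R}_g<b$, and $ab<\kappa_F(\theta)$. Fix such $a,b$ and a point $\theta_1\in\mathcal O$ with $ab<\kappa_F(\theta_1)$. By a countable covering, it suffices to find a ball $\Theta$ about $\theta_1$ for which
$$\mathcal E=\{\theta\in\Theta,\ \underline{\mathcal R}_g<a,\ \overline{\mathcal R}_g<b\}$$
has probability zero.

Put $\lambda=\lambda_{\max}(F^{-1}\Omega_1)$. Choose $a_1>a$ and $b_3>b_2>b_1>b$ such that
$$a_1b_3<2dr\lambda. \tag{13}$$
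The number $\eta$ in (12) is specified below, in terms of these constants and $\theta_1$ only. For $\gamma>1$, let
$$n_k=\lfloor\gamma^k\rfloor,\qquad g_k=g(n_k),\qquad \tau_k^2=U(n_k)/\sqrt{n_k}.$$

Take $\epsilon$ and $\gamma-1$ sufficiently small. Use Theorem 1, (5), (11), continuity of $M$ and $\Gamma$, and monotonicity of $T_n$ and $g$. They show that on $\mathcal E$ the following inequality holds for all large $k$:
$$|L(\theta)-\Lambda_{n_k}|^2\le b_1\tau_k^2. \tag{14}$$
They also show that, for infinitely many $k$,
$$\operatorname{tr}(M_1J_{n_k})+n_k|L(\theta)-\Lambda_{n_k}|^2\le a_1\sqrt{n_k}/g_k. \tag{15}$$

Fix an integer $k_0$. Given the history at $n_k$, let $\mathcal S_k$ consist of those $\theta\in\Theta$ that satisfy (14) at all indices in $[k_0,k]$ and (15) at $k$. By Borel–Cantelli, it suffices to prove $\sum_k\mathbb P(\theta\in\mathcal S_k)<\infty$ for each $k_0$.

Let $k$ be large and $\mathcal S_k$ nonempty. By (15), its points satisfy
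$$|L(\theta)-\Lambda_{n_k}|\le\rho_k:=\sqrt{a_1}\,\tau_k/g_k.$$
Choose $y\in\mathbb R^p$ with $y'\Omega_1y=1$ and $y'Fy=1/\lambda$. Let $q$ be a unit eigenvector for the smallest eigenvalue of $M_1^{1/2}J_{n_k}M_1^{1/2}$. Then $h_0=yq'M_1^{1/2}$ is bounded and satisfies
$$|G_1h_0|=1,\qquad\operatorname{tr}(Fh_0J_{n_k}h_0')\le\frac{\operatorname{tr}(M_1J_{n_k})}{r\lambda}.$$

Take
$$\mathcal B=\{\pm\tau_k(\sqrt{b_3}\,h_0+h):\|h\|\le\eta\},$$
so that $\operatorname{vol}\mathcal B\ge c\tau_k^d$. Let $h\in\mathcal B$, $\theta\in\mathcal S_k$, and $\vartheta=\theta+h[-\Lambda_{n_k},I_r]$. The triangle inequality, (15), and (12) give
$$\operatorname{tr}(FhJ_{n_k}h')\le a_1\Big(\sqrt{b_3/(r\lambda)}+c_0\eta\Big)^2\log g_k, \tag{16}$$
$$(\sqrt{b_3}-c_0\eta)\tau_k\le|L(\vartheta)-L(\theta)|\le(\sqrt{b_3}+c_0\eta)\tau_k. \tag{17}$$
The constant $c_0$ does not depend on $\eta\le\mu$, $\epsilon$, or $\gamma$. By (13), we can fix $\eta$ so small that the right side of (16) is at most $2d\log g_k$, and $\sqrt{b_3}-c_0\eta>\sqrt{b_2}$.

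For $\vartheta\in\Theta^+$, define the first index at which a relaxed version of (14) fails:
$$\sigma(\vartheta)=\inf\{i\ge k_0:|L(\vartheta)-\Lambda_{n_i}|^2>b_2\tau_i^2\}.$$
Since $\rho_k=o(\tau_k)$, the lower bound in (17) shows that every shifted point $\vartheta$ has $\sigma(\vartheta)\le k$.

Since $\tau_{i+1}/\tau_i\to\gamma^{-1/4}<1$, there is a fixed integer $\ell$ such that
$$(\sqrt{b_3}+c_0\eta)\tau_k\le(\sqrt{b_2}-\sqrt{b_1})\tau_i\qquad\text{for all }i\le k-\ell.$$
So (14) and the upper bound in (17) give $\sigma(\vartheta)>k-\ell$.

All shifted points therefore lie in
$$\widetilde{\mathcal S}_k=\{\vartheta\in\Theta^+:k-\ell<\sigma(\vartheta)\le k\},$$
a set determined by the history at $n_k$. Lemma 2 yields
$$\Pi_{n_k}(\mathcal S_k)\le c(\rho_k/\tau_k)^d g_k^d\,\Pi_{n_k}(\widetilde{\mathcal S}_k)\le c\,\Pi_{n_k}(\widetilde{\mathcal S}_k).$$
Along any trajectory, $\theta$ belongs to at most $\ell$ of the sets $\widetilde{\mathcal S}_k$. Taking expectations and summing gives $\sum_k\mathbb P(\theta\in\mathcal S_k)\le c+c\ell<\infty$. This proves (ii).

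**Proof of Corollary 1.** The gauge $g=(\log t)^{1/d}(\log\log t)^\eta$ has $\mathcal I(g)<\infty$. Applying (i) for rational $\eta>0$ gives the second assertion. Theorem 1 then gives $H_n\ge n^{1/2-o(1)}$, so $\|x_n^\star\|^2=o(H_n)$ by (10). The first assertion now follows from Theorem 1(i). ∎

### A.3 Proof of Theorem 3

We first show that the search for a stabilizer ends.

**Lemma 3 (Stabilization).** *The fallback is replaced finitely often, its final value is a stabilizer, and only finitely many tests fail.*

For each episode, define
$$Z=\ell_2^{-1/2}\sum_{t\text{ in Step 3}}w_{t+1}\xi_t',\qquad W=\operatorname{tr}(Z'\Omega Z).$$
The summation windows are deterministic and disjoint. Hence these variables are independent across episodes.

**Lemma 4 (Cost of an episode).** *As the episode index tends to infinity, uniformly in $s\le n\le N$,*
$$T_n-T_s\le(1+o(1))\,rm+\frac{nW}{m},\qquad\|\widehat\theta-\theta_0\|^2=O\Big(\frac{1+\|Z\|^2}{m}\Big).$$

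**The law of $W$.** We use the following theorem of Bentkus [18]. Let $Y_t\in\mathbb R^d$ be independent and centered, with $\sum_tY_t$ of identity covariance. On every convex Borel set, the law of this sum differs from the standard normal law by at most $cd^{1/4}\sum_t\mathbb E\|Y_t\|^3$.

The entries of $C^{-1/2}Z$ have identity covariance, and the resulting error is $O(\ell_2^{-1/2})$. Each set $\{W\le z\}$ is convex in $Z$. Put $\lambda=\lambda_{\max}(C\Omega)$, so that $W\le\lambda\|C^{-1/2}Z\|^2$. For every $\bar\lambda>\lambda$, the chi-square tail and small-ball bounds give
$$\mathbb P(W>2\bar\lambda z)\le ce^{-z}+O(N^{-2/5}),\qquad z>0, \tag{18}$$
$$\mathbb P(W\le z)\ge cz^{d/2}-O(N^{-2/5}),\qquad0<z\le1. \tag{19}$$
The bound (18) also holds for $\|Z\|^2$, with $\Omega$ replaced by the identity. The error terms are summable, because the endpoints $N$ are distinct powers of two.

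**The number of trials.** We claim that
$$\sum_{j\in\mathcal J}g_j^{-d}=\infty,\qquad\sum_{j\in\mathcal J}g_j^{-(1+\eta)d}<\infty\quad\text{for every }\eta>0. \tag{20}$$
The $i$th selected index has $g_j^d\ge i$, which proves the second assertion. If only finitely many indices are rejected, the first follows from (4).

Otherwise, consider a rejection at $j$ after $i$ selections. Then $g_j^d<i+1$. By monotonicity, the last $\lceil i/2\rceil$ selected indices contribute at least $1/4$ to the first series. Along rejections $i\to\infty$, so that series fails the Cauchy criterion. This proves (20).

**Ordinary episodes.** For $N=2^k$, apply (18) with $z=2\log k$. Borel–Cantelli gives $W+\|Z\|^2=O(V(N)^2)$. By Lemma 4, the episode contributes $O(\sqrt NV(N))$ to $T$. Thus all ordinary episodes starting before time $n$ together contribute $O(\sqrt nV(n))$.

**Trials.** Apply (18) with $z=(1+\eta)d\log g_j$, and use (20). Letting $\eta\downarrow0$ and $\bar\lambda\downarrow\lambda$ along sequences, we obtain
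$$W\le(2d\lambda+o(1))\log g_j,\qquad\|Z\|^2=O(\log g_j).$$
Recall that $\kappa=2dr\lambda$. By (6),
$$\sqrt{N_j}/g_j\asymp\sqrt{s_jU(s_j)V(s_j)}. \tag{21}$$
Lemma 4 therefore gives, for $s_j\le n\le N_j$,
$$T_n-T_{s_j}\le(\kappa/a+o(1))\sqrt n\,U(s_j)+O\Big(\sqrt{s_jU(s_j)V(s_j)}\Big).$$
In particular, trial $j$ contributes $O(\sqrt{N_j}U(s_j))$ in total. This is $O(\sqrt{s_{j+1}})$, since $N_j\le s_jg_j^5$ and $s_{j+1}\ge s_jg_j^{10}$. So all trials with indices below $j$ together contribute $O(\sqrt{s_j})$.

**Upper limit.** Add these contributions for $s_j\le n<s_{j+1}$. Since $V=O(U)$,
$$\frac{T_n}{\sqrt n\,U(n)}\le\frac\kappa a+o(1)+O\Big(\sqrt{V(n)/U(n)}\Big).$$
By Theorem 1, this proves both assertions about $\overline{\mathcal R}_g$.

**Lower limit.** The same estimates give $T_{s_j}=O(\sqrt{s_j}V(s_j))$. For $j\in\mathcal J$, Lemma 4 and (21) imply
$$\frac{g_jT_{N_j}}{\sqrt{N_j}}\le a+o(1)+\frac ra\,g_j^2W+O\Big(\sqrt{V(s_j)/U(s_j)}\Big).$$
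Fix $\eta\in(0,1)$. The events $\{W\le\eta g_j^{-2}\}$, one for each trial, are independent. By (19) and (20), their probabilities have infinite sum, so infinitely many occur. Since $g(N_j)/g_j\to1$ and $\eta$ is arbitrary, both assertions about $\underline{\mathcal R}_g$ follow.

**Identification.** In either kind of episode, Lemma 4 and the bounds on $Z$ give $\|\widehat\theta-\theta_0\|^2=O(U(s)/\sqrt N)$. Since $N=s^{1+o(1)}$, Step 3 of every late episode ends by time $2s$. Hence the estimate produced in $[s,N)$ is the latest one only at times $s\le n\le2N$. The stated rate follows. ∎

### A.4 Proof of Theorem 4

Part (ii) follows from Theorems 2(ii) and 3, because $\kappa_F=\kappa$ for Gaussian noise. The first assertion of (i) is Theorem 2(i).

Suppose that $\mathcal I(g)=\infty$. We construct a much larger gauge whose integral still diverges. Let
$$\bar g(t)=\max\{g(t),\log\log(t+e)\},\qquad\phi(y)=\frac1{\bar g(e^y)^d\log\bar g(e^y)}.$$
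Then $\bar g$ is a gauge and $\phi$ is nonincreasing. If $\bar g=g$ eventually, then $\int_0^\infty\phi=\infty$. Otherwise $y\phi(y)$ is unbounded, and monotonicity gives the same conclusion.

Put
$$\Phi(y)=1+\int_0^y\phi,\qquad\psi(t)=\Phi(\log t)^{1/(d+1)},\qquad\widetilde g=\bar g\psi.$$
Since $\Phi$ is positive and concave, $\Phi(y)/y$ is nonincreasing. Hence $\widetilde g$ is a gauge. Moreover $\log\widetilde g\le\psi\log\bar g$, so
$$\mathcal I(\widetilde g)\ge\int_0^\infty\frac{\phi(y)}{\Phi(y)}\,dy=\infty.$$
As $V=o(\widetilde g)$, Theorem 3 applies to $\widetilde g$ and gives $\underline{\mathcal R}_{\widetilde g}<\infty$ at every stabilizable $\theta_0$. Since $\widetilde g/g\to\infty$ and $\underline{\mathcal R}_g\ge0$, we conclude that $\underline{\mathcal R}_g=0$. ∎

## Appendix B. Proofs of Auxiliary Results

**Proof of Lemma 1.** Evaluate all matrices at $\theta$. The Riccati equation gives
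$$K=Q+L'RL+D'KD,\qquad RL+B'KD=0.$$
In the stated direction, $\dot A=-hL$ and $\dot B=h$, so $\dot D=B\dot L$. Differentiating the first identity and using the second gives $\dot K=D'\dot KD$. Hence $\dot K=0$. Differentiating the second then gives $M\dot L+h'KD=0$.

Finally, $A=(I+BR^{-1}B'K)D$. So $D$ is nonsingular when $A$ is, and then $G_\theta$ is a bijection. ∎

**Proof of Lemma 2.** We may assume that $\mathcal S$ is nonempty, so that $\|\Lambda_n\|\le c$. Write $P=[-\Lambda_n,I_r]$. Since the policy is adaptive, $\Pi_n$ has density
$$\pi(\theta)\propto e^{-\|\theta\|^2/2}\prod_{t<n}f(x_{t+1}-Ax_t-Bu_t).$$
Assumption 3 gives
$$\pi(\theta+hP)\,\pi(\theta-hP)\ge\pi(\theta)^2\exp\big(-\|hP\|^2-\operatorname{tr}(FhJ_nh')\big).$$
Apply the arithmetic–geometric mean inequality, and integrate over $\theta\in\mathcal S$ and $h\in\mathcal B$. Since $\mathcal B$ is symmetric,
$$\int_{\mathcal B}\Pi_n(\mathcal S+hP)\,dh\ge c\operatorname{vol}(\mathcal B)\exp\Big(-\tfrac12\max_{h\in\mathcal B}\operatorname{tr}(FhJ_nh')\Big)\Pi_n(\mathcal S).$$
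By Fubini's theorem, the left side equals
$$\int_{\widetilde{\mathcal S}}\operatorname{vol}\{h\in\mathcal B:\vartheta-hP\in\mathcal S\}\,\Pi_n(d\vartheta).$$
If $h_1,h_2$ belong to the inner set, then (12) at the point $\vartheta-h_1P$ gives
$$\mu\|h_1-h_2\|\le|L(\vartheta-h_1P)-L(\vartheta-h_2P)|\le2\rho.$$
So the inner set has volume at most $c\rho^d$. Combining the two estimates proves the lemma. ∎

**Proof of Lemma 3.** The stabilizers form a nonempty open set, so there is a rational one, say $\Lambda$. Put $D_\Lambda=A_0+B_0\Lambda$. Consider an episode whose fallback is $\Lambda$ and which has $N\ge\|x_\tau\|$.

For $\tau\le t<s$, the safeguard ensures $\|u_t-\Lambda x_t\|\le N$. Also $\sup_t\|w_t\|/t<\infty$ by Borel–Cantelli. Stability gives $\|x_s\|=O(N)$, uniformly over such episodes. Step 1 produces
$$x_{s+\ell_1}=D_\Lambda^{\ell_1}x_s+\sum_{i<\ell_1}D_\Lambda^iw_{s+\ell_1-i}. \tag{22}$$
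The first term tends to zero. The sum is defined for every episode, whatever its fallback, and has bounded second moment. By Borel–Cantelli, its norm is eventually at most $N^\nu/2$.

Thus $\Lambda$ is discarded only finitely often. It recurs infinitely often in the list, so there are only finitely many replacements. After the last one, $N\ge\|x_\tau\|$ eventually. Hence all sufficiently late tests are passed.

Now fix a rational $\Lambda$ that is not a stabilizer. Take a complex unit vector $v$ with $v^*D_\Lambda=zv^*$ and $|z|\ge1$. In an episode with this fallback, put $Y=v^*x_{s+\ell_1}$. Condition on the states, inputs and probes used up to time $s$. By (22), independence, and the fourth moment bound,
$$\mathbb E|Y|^2=|z^{\ell_1}v^*x_s|^2+v^*Cv\sum_{i<\ell_1}|z|^{2i}\ge\lambda_{\min}(C)\,\ell_1,\qquad\mathbb E|Y|^4\le c\,(\mathbb E|Y|^2)^2.$$
Since $N^{2\nu}=o(\ell_1)$, the Paley–Zygmund inequality shows that each late test with this fallback fails with conditional probability bounded away from zero. If $\Lambda$ were the final fallback, Lévy's conditional Borel–Cantelli lemma would give infinitely many failures. This is a contradiction, and there are only countably many such $\Lambda$. ∎

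The proof of Lemma 4 uses an estimate for a single step of Algorithm 1. Let $\mathcal F_t=\sigma(w_1,\dots,w_t,\xi_0,\dots,\xi_{t-1})$ and $y_t=[x_t',\xi_t']'$.

**Lemma 5 (One phase).** *Suppose that $u_t=\Lambda x_t+S\xi_t$ is applied, without the safeguard, on a deterministic interval $[b,b+\ell)$ with $N^{2/5}\le\ell\le N$. Let $\Lambda$ and $S$ be $\mathcal F_b$-measurable, with $\Lambda$ in a fixed compact set of stabilizers and $S$ in a fixed bounded set. Put $D_\Lambda=A_0+B_0\Lambda$ and*
$$\Sigma=\operatorname{diag}\Big(\sum_{i\ge0}D_\Lambda^i(C+B_0SS'B_0')D_\Lambda'^i,\ I_r\Big).$$
*On the event $\|x_b\|\le N^\nu$, the following hold with conditional probability at least $1-cN^{-2\nu}$:*
$$\max_{j\le\ell}\Big\|\sum_{t=b}^{b+j-1}y_ty_t'-j\Sigma\Big\|\le N^\nu\sqrt\ell,\qquad\Big\|\sum_{t=b}^{b+\ell-1}w_{t+1}y_t'\Big\|\le N^\nu\sqrt\ell,$$
$$\|x_{b+\ell}\|\le N^\nu,\qquad\max_{j\le\ell}\|x_{b+j}\|\le\sqrt N.$$

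**Proof.** Condition on $\mathcal F_b$. Compactness gives $\|D_\Lambda^j\|\le c\varrho^j$ for a fixed $\varrho<1$. By Minkowski's inequality,
$$\mathbb E\|x_{b+j}\|^4\le c(1+\varrho^{4j}N^{4\nu}).$$
Thus $\mathbb E\|x_{b+\ell}\|^4\le c$ and $\sum_{j\le\ell}\mathbb E\|x_{b+j}\|^4\le c\ell$. Markov's inequality gives the last two bounds.

Put $\zeta_{t+1}=B_0S\xi_t+w_{t+1}$, which has covariance $C_S=C+B_0SS'B_0'$. The matrix $P_j=\sum_{t=b}^{b+j-1}x_tx_t'$ satisfies
$$\begin{aligned}P_j-D_\Lambda P_jD_\Lambda'-jC_S={}&x_bx_b'-x_{b+j}x_{b+j}'\\&+\sum_{t=b}^{b+j-1}\big(D_\Lambda x_t\zeta_{t+1}'+\zeta_{t+1}x_t'D_\Lambda'+\zeta_{t+1}\zeta_{t+1}'-C_S\big).\end{aligned}$$
The sum is a martingale with second moment at most $c\ell$. By Doob's inequality and the fourth moment bound above, the maximum over $j\le\ell$ of the norm of the right side has second moment at most $c\ell$. The map $X\mapsto X-D_\Lambda XD_\Lambda'$ has a uniformly bounded inverse. So the same estimate holds for the upper left block of $\sum y_ty_t'-j\Sigma$.

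The sums of $x_t\xi_t'$, of $\xi_t\xi_t'-I_r$, and of $w_{t+1}y_t'$ are also martingales with second moments at most $c\ell$. The inequalities of Doob and Markov now give the first two bounds. ∎

**Proof of Lemma 4.** By Lemma 3 and countability, we may work on the event that the final fallback is a given rational stabilizer $L^\circ$. In Lemma 5, use the compact set formed by $L^\circ$ and a small closed ball about $L$. In late episodes,
$$N^{1/2-\nu}\le m\le N^{1/2+\nu}.$$

*The estimates.* Least squares in $\mathrm{Probe}(\Lambda,S,\ell)$ is equivalent to regressing $x_{t+1}$ on $y_t$. If the resulting coefficients are $[\widehat D,\widehat E]$, the parameter error is
$$(\widehat E-B_0S)S^{-1}[-\Lambda,I_r]+[\widehat D-D_\Lambda,\,0]. \tag{23}$$
Since $\Sigma\succeq\operatorname{diag}(C,I_r)$, the conclusions of Lemma 5 imply
$$\widehat D-D_\Lambda=O(N^\nu\ell^{-1/2}),\qquad\widehat E-B_0S=\ell^{-1}\sum_tw_{t+1}\xi_t'+O(N^{2\nu}/\ell), \tag{24}$$
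with deterministic constants.

Suppose that the fallback is $L^\circ$ and the test is passed. Apply Lemma 5 successively to Steps 2, 3 and 4, run without the safeguard. Each application supplies the initial state bound for the next. The estimates below show that the next gain lies in the chosen compact set.

For Step 2, (23) and (24) give $\widetilde\theta-\theta_0=O(N^{\nu-1/5})$. The same bound holds for $L(\widetilde\theta)-L$ and $M(\widetilde\theta)^{1/2}-M^{1/2}$.

For Step 3, we have $Z=O(N^\nu)$ and
$$(\widehat E-B_0S)S^{-1}=m^{-1/2}\big(ZM^{1/2}+O(N^{2\nu-1/5})\big),\qquad\sqrt m\,(\widehat D-D_\Lambda)=O(N^{3\nu/2-3/20}).$$
Therefore
$$\widehat\theta-\theta_0=m^{-1/2}\big(ZM^{1/2}[-L,I_r]+O(N^{-1/8})\big). \tag{25}$$
Lemma 1 and Taylor's formula, whose remainder is $O(N^{2\nu}/m)$, then give
$$\Delta:=L(\widehat\theta)-L=-m^{-1/2}\big(M^{-1/2}Z'KD+O(N^{-1/8})\big). \tag{26}$$

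On these events, both estimates are unique and stabilizable for large $N$. Also $\|u_t-L^\circ x_t\|=O(\sqrt N)$ throughout Steps 2–4. The safeguard is therefore inactive, and the actual trajectory is the one just analyzed.

The failure probabilities $O(N^{-2\nu})$ are summable over episodes. So all these conclusions hold in every sufficiently late episode. In particular, (25) proves the assertion about $\widehat\theta$. The endpoint bound in Step 4 gives $\|x_s\|\le s^\nu$ at the start of the following episode. Hence Lemma 5 and Borel–Cantelli eventually cover Step 1 as well.

*The cost.* Steps 1 and 2 contribute $O(\ell_1)=o(m)$ to $T$.

In Step 3, $u_t-Lx_t=(L(\widetilde\theta)-L)x_t+S\xi_t$. The two terms satisfy
$$\sum_t\|(L(\widetilde\theta)-L)x_t\|^2=O(N^{2\nu+2/5})=o(m),\qquad\sum_t\xi_t'S'MS\xi_t=(1+o(1))\,rm.$$
By Cauchy–Schwarz, Step 3 contributes $(1+o(1))rm$.

The stationary state covariance under $L+\Delta$ is $\Gamma+O(\|\Delta\|)$. So the first $j$ times of Step 4 contribute
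$$j\operatorname{tr}(M\Delta\Gamma\Delta')+O\big(N\|\Delta\|^3+N^{1/2+\nu}\|\Delta\|^2\big).$$
By (26), $\|\Delta\|=O(N^{3\nu/2-1/4})$ and
$$\operatorname{tr}(M\Delta\Gamma\Delta')=\frac{W+O(N^{\nu-1/8})}{m}.$$
The contribution is thus $jW/m+O(N^{3/8+2\nu})=jW/m+o(m)$, uniformly in $j$. Adding the four steps and using $j\le n$ completes the proof. ∎
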